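\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\TIL}{\mathrm{TIL}}
\newcommand{\Ov}{\mathrm{Ov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}
\title{\bf The Shortest Exact Confidence Interval for the Difference of Two Proportions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the smallest total length of a $1-\alpha$ exact confidence interval for the difference of two proportions, up to an error $o(\sqrt n)$, for sample sizes of order $n$. The formula has explicit terms of orders $n^{3/2}$ and $n^{1/2}$. It holds for every fixed allocation ratio and for almost all pairs of comparable sample sizes. We also prove: i) to this accuracy, nothing is gained by allowing randomized or disconnected confidence sets; ii) at a fixed allocation ratio, the exact score and likelihood ratio intervals exceed the minimum by at least a constant multiple of $n$, however often they are refined by the h-function method.
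\end{abstract}

\section{Introduction}
It is a classical fact that a confidence set is short when the matching acceptance regions are small. Let $X_i\sim Bino(n_i,p_i)$, $i=1,2$, be independent, and let $d=p_1-p_2$. A confidence set $C(X)$ for $d$ is $1-\alpha$ exact if $P_p(d\in C(X))\ge1-\alpha$ for every $p=(p_1,p_2)\in[0,1]^2$. Its total interval length (TIL) over the sample points $x=(x_1,x_2)$ is
\[
\TIL(C)=\sum_x|C(x)|=\int\#\{x:t\in C(x)\}\,dt .
\]
Divided by $(n_1+1)(n_2+1)$, this is the expected length averaged uniformly over $p$.

For a single proportion, the corresponding minimum was found by Sterne (1954) and Crow (1956); see also Blyth and Still (1983) and Casella (1986). For $d$, one acceptance region must serve all values of a nuisance parameter. Exact intervals were proposed by Santner and Snell (1980), Chan and Zhang (1999), Agresti and Min (2001) and Wang (2010), among others; Fay and Hunsberger (2021) give a review. Wang (2021) compares fifteen intervals by their TILs and notes that the best interval for $d$ is unknown. The closest work to ours is Peer and Azriel (2023), who minimize the TIL numerically by integer programming. For sample sizes below 15, they improve on the best competitor by 1.5\% to 5\%. The first goal of this paper is to find the minimum in large samples. Expansions of length are available for particular intervals for one proportion (Brown, Cai and DasGupta, 2002; Thulin, 2014), but we know of none for this minimum.

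In practice, a confidence set should be nonrandomized and connected. Both requirements have a cost. Randomization removes conservatism due to discreteness (Stevens, 1950), and Peer and Azriel (2023) show that the smallest acceptance regions for $d$ need not invert to intervals. The second goal is to measure this cost. We show that it does not affect either term of the formula.

The h-function method of Wang (2021, 2023) makes any interval exact, and it can be repeated to shrink the result. The third goal is to decide whether repetition leads to the minimum. At a fixed allocation ratio it does not, if one starts from the likelihood ratio, score or Wald interval or from the point estimator. In particular, the interval of Agresti and Min (2001), recommended by Fagerland, Lydersen and Laake (2015), exceeds the minimum by an amount of larger order than the second term.

Several ingredients are borrowed. The use of a least favorable weight follows Pratt (1961) and M\"uller and Norets (2016). The role of the arithmetic of $n_1/n_2$ in lattice corrections was studied by Decrouez and Hall (2013). Our way of removing randomization combines unbiased controlled rounding (Cox, 1987) with the carrying of rounding errors used in sigma-delta quantization, which G\"unt\"urk and Li (2022) apply to Bernstein polynomials.

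Section 2 gives an identity for the TIL. Section 3 states the minimum and describes intervals that attain it. Section 4 compares it with the h-function method, and Section 5 contains discussions. The proofs are collected in the Appendix.

\section{A general identity}
Fix $\alpha\in(0,1)$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function (CDF), and let $\Phi(z)=1-\alpha/2$. Let $n$ and $N$ be the greatest common divisor and least common multiple of $n_1,n_2$. Put $a_i=N/n_i$, $q_i=1-p_i$ and $\hat p_i=x_i/n_i$. The statistic
\[
K=a_1x_1-a_2x_2=N(\hat p_1-\hat p_2)
\]
is integer valued. Its mean is $\tau=Nd$ and its variance is $V=Nv$, where
\[
v=v_1+v_2,\qquad v_i=a_ip_iq_i,\qquad v_i'=a_i(1-2p_i).
\]
A hat on a function of $p$ means that it is evaluated at $\hat p$. Integrals in $p$ are over $[0,1]^2$.

We work with sets for $\tau$. A randomized set is described by the measurable function $\psi(x,\tau)\in[0,1]$ giving the probability that it contains $\tau$ when $x$ is observed. Its TIL for $d$ and its overcoverage are
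\[
\TIL(\psi)=\frac1N\sum_x\int_{\mathbb R}\psi(x,\tau)\,d\tau,\qquad
\Ov(p)=E_p\psi(X,\tau(p))-(1-\alpha).
\]
For a bounded weight $g(p)\ge0$, let $m_x(\tau)$ be the density of the image of $g(p)P_p(x)\,dp$ under $p\mapsto\tau(p)$. Define
\begin{align*}
D(g)&=\sum_x\int\{(1-\alpha)m_x-(m_x-1)_+\}\,d\tau,\\
R_g(x,\tau)&=|m_x(\tau)-1|\;\big|\psi(x,\tau)-1_{\{m_x(\tau)>1\}}\big|,\qquad
R_g(x)=\int R_g(x,\tau)\,d\tau .
\end{align*}

\begin{prop}\label{identity}
For every $\psi$ and $g$,
\begin{equation}\label{id}
N\,\TIL(\psi)=D(g)+\int g\,\Ov\,dp+\sum_xR_g(x).
\end{equation}
In particular, $N\,\TIL(\psi)\ge D(g)$ if $\psi$ is exact.
\end{prop}

Thus a short exact set must have little overcoverage and must stay close to the highest posterior density set $\{m_x>1\}$. We use the weight
\[
g_0(p)=(n_1+1)(n_2+1)\sqrt{V(p)}/\varphi(z)
\]
and an oscillating perturbation of it.

\section{Finding the shortest exact interval}
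\subsection{The minimum total length}
Let $\TIL^*$ be the infimum of the TIL over all nonrandomized $1-\alpha$ exact intervals. Let $\TIL^R\le\TIL^*$ be the infimum over all randomized $1-\alpha$ exact sets. Put
\[
A=\sum_iv_iv_i'^2,\qquad B=\sum_ia_iv_i^2,\qquad G=v_1v_1'-v_2v_2',
\]
\[
r=\frac{(2z^2-1)A}{8v^2}-\frac{(z^2-1)B}{4v^2}-\frac{a_1v_1+a_2v_2}{v}-\frac{(8z^2-3)G^2}{36v^3},
\]
and
\begin{equation}\label{formula}
\mathcal L=\frac{2z(n_1+1)(n_2+1)}{\sqrt N}\int\sqrt v\,\Big\{1+\frac rN+\frac1{48Nv}\Big\}\,dp .
\end{equation}
The integral converges because $r=O(1/v)$. We call the contribution of $1/(48Nv)$ the lattice term. Write $\|y\|$ for the distance from $y$ to the nearest integer.

\begin{thm}\label{main}
Let $n_1\ge n_2\to\infty$ with $n_1/n_2$ bounded. Then $\TIL^*$ and $\TIL^R$ both equal $\mathcal L+O(\sqrt{n_1})$. Moreover,
\[
\TIL^*=\mathcal L+o(\sqrt{n_1})\quad\mbox{and}\quad \TIL^R=\mathcal L+o(\sqrt{n_1})
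\]
in each of the following cases:

i) the ratio $n_1/n_2$ is fixed;

ii) $\|ln_1/n_2\|\ge n_1^{-1/3}$ for all integers $1\le l\le n_1^{1/6}$.
\end{thm}

In a bounded range, the ratios excluded by ii) lie in $O(n_2^{1/3})$ intervals of total length $O(n_2^{-1/6})$. So, for a given $n_2$, only $O(n_2^{5/6})$ values of $n_1$ are excluded. The lattice term is of order $\sqrt{n_1}$ in case i) and is negligible in case ii).
\medskip

{\bf Example 1} (equal sample sizes). Let $n_1=n_2=n$. Polar coordinates about $(\frac12,\frac12)$ give
\[
I_0=\int v^{1/2}dp=\frac{\pi(5-2\sqrt2)}{12},\qquad I_1=\int v^{-1/2}dp=\pi(2-\sqrt2).
\]
The functions $\partial_{p_i}(v_iv_i'v^{-1/2})$, $\partial_{p_i}(v_i^2v_i'v^{-3/2})$ and $v_1v_1'v_2v_2'v^{-5/2}$ integrate to zero, and $A=v-4B$. Hence $Av^{-3/2}$, $Bv^{-3/2}$ and $G^2v^{-5/2}$ have integrals $4I_1-12I_0$, $3I_0-\frac34I_1$ and $\frac{19}3I_1-20I_0$. Therefore
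\[
\TIL^*=\frac{\pi(5-2\sqrt2)z}{6}\,n^{3/2}
+\frac{\pi z}{216}\big\{165-54\sqrt2-(65-45\sqrt2)z^2\big\}\,n^{1/2}+o(n^{1/2}).
\]
At the 95\% level, the two coefficients are about 2.229 and 2.378. \done

\subsection{Constructing the interval}
Consider case i). Let
\[
\theta=\frac G{2v},\quad \mu=v_1'-v_2'+\frac{2z^2-3}{3}\theta,\quad \beta=z^2\theta-\mu,\quad
\lambda_\pm(x)=K+\hat\mu\pm z\sqrt{\hat V}.
\]
The functions $\theta,\mu,\beta$ are bounded. For the weight $g_0$, the set $\{m_x>1\}$ is approximately $[\lambda_-,\lambda_+]$. To control the coverage we first use two randomized intervals.

Let $J_1,J_2$ be independent copies of a sum of four independent variables. Three are uniform on $[-\frac12,\frac12]$, and the fourth has an even $C^\infty$ density that is positive exactly on $(-\frac12,\frac12)$. Let $J=a_1J_1-a_2J_2$ have CDF $F$. Let $\langle y\rangle$ denote $y$ rounded at random to one of the two neighboring points of $\frac12\mathbb Z$, with mean $y$. For a small $\eps>0$, the \emph{fine interval} has limits
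\begin{equation}\label{fine}
\langle\lambda_\pm+\hat\beta+\eps J_1\rangle+\eps J_2-\hat\beta .
\end{equation}
As $\tau$ increases, this rounding makes sample points enter the acceptance region on one side just when others leave it on the opposite side. The lattice oscillations of the two tails then cancel. This resembles the coincident endpoints of Blyth and Still (1983) and Casella (1986). The variance of $\langle y\rangle$ averages $1/24$ over $y$, which is the source of the lattice term.

Near the boundary of the square we need a simpler interval. Put
\[
w_i=1+n_ip_iq_i,\qquad S^2=a_1^2w_1+a_2^2w_2=V+a_1^2+a_2^2,\qquad \omega=w_1^{-1/2}+w_2^{-1/2}.
\]
For a large constant $c_0$, the \emph{coarse interval} has limits
\begin{equation}\label{coarse}
K+J\pm(z\hat S+c_0\hat\omega).
\end{equation}

We mix the two intervals, correct the coverage at order $1/n$, and move the limits to a grid. Finally, we choose one interval for each sample point, once and for all. In the interior, this choice must change the coverage by $o(1/n)$, which is less than the probability of one typical sample point. The next result makes this possible. In it, $\mathrm{osc}$ means maximum minus minimum.

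\begin{prop}\label{round}
Let a finite set be divided into blocks $\mathcal X_1,\dots,\mathcal X_m$. Let each point $x$ have a CDF $F_x$ on $\mathbb Z$ with masses $\pi_x(j)$. Suppose that, for all $s$ and all $j$ in a finite interval $\mathcal J$ of integers,
\begin{equation}\label{overlap}
\sum_{x\in\mathcal X_s}\min\{\pi_x(j),\pi_x(j+1)\}\ge4 .
\end{equation}
Then there are random $I_x(j)\in\{0,1\}$, nondecreasing in $j\in\mathcal J$, with $EI_x(j)=F_x(j)$ and the following property. For each $j\in\mathcal J$, each $y>0$ and each function $f$ vanishing on $\mathcal X_m$,
\[
P\Big(\Big|\sum_xf(x)\{I_x(j)-F_x(j)\}\Big|>2y\Sigma\Big)\le4e^{-y^2/2},\qquad
\Sigma^2=\sum_{s<m}\Big(|\mathcal Y_s|\mathop{\rm osc}_{\mathcal Y_s\cup\mathcal Y_{s+1}}f\Big)^2,
\]
where $\mathcal Y_s=\{x\in\mathcal X_s:0<F_x(j)<1\}$.
\end{prop}

\section{Comparing with the h-function method}
In this section $n_1/n_2$ is fixed. Let $e=(n_1,n_2)/n$. Then $x$ and $x+e$ are adjacent sample points with the same value of $\hat p_1-\hat p_2$. It is natural to give them nested intervals, with the longer one at the point of larger estimated variance. The next theorem shows that doing so, even in a small part of the sample space, is costly.

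\begin{thm}\label{nested}
Let $\mathcal O\subset(0,1)^2$ be open and nonempty. There is a $c>0$ such that, for all large $n$, every nonrandomized $1-\alpha$ exact interval with
\begin{equation}\label{nest}
C(x)\subseteq C(x+e)\quad\mbox{whenever }\hat p\in\mathcal O
\end{equation}
satisfies $\TIL(C)\ge\TIL^*+cn$.
\end{thm}

We recall the method of Wang (2021). Given a statistic $\mathcal T(x,d_0)$ whose large values speak against $d=d_0$, let
\[
h(x,d_0)=\sup_{p_1-p_2=d_0}P_p\big(\mathcal T(X,d_0)\ge\mathcal T(x,d_0)\big).
\]
The closed convex hull of $\{d_0:h(x,d_0)>\alpha\}$ is an exact interval. The choice $\mathcal T=-2\log(\mbox{likelihood ratio})$ gives the interval $C_{d1}$. The squared score statistic $N(\hat p_1-\hat p_2-d_0)^2/v(\check p)$, where $\check p$ is the maximum likelihood estimator under $d=d_0$, gives the Agresti--Min interval $C_{d2}$.

For any interval $C=[L,U]$, the choice $\mathcal T=\max\{L-d_0,d_0-U\}$ gives its modification $C^M$; we take $\mathcal T=\infty$ where $C$ is empty. Let $C^{Mk}$ be the $k$th iterate and $C^{M\infty}=\cap_{k\ge1}C^{Mk}$. All of these are exact (Wang, 2021, Theorems 1 and 3). Let $C_{d3}$ be the Wald interval and $C_{d4}$ the single point $\hat p_1-\hat p_2$.

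\begin{cor}\label{hcor}
There is a $c>0$ such that, for all large $n$, the intervals $C_{d1}$, $C_{d2}$ and $C_{di}^{Mk}$, for $1\le i\le4$ and $1\le k\le\infty$, all have a TIL of at least $\TIL^*+cn$.
\end{cor}

In terms of average length, an excess TIL of order $n$ amounts to wasting of the order of $\sqrt n$ observations. The gap between $\TIL^*$ and $\TIL^R$ amounts to $o(1)$ observations.

\section{Discussions}
Theorem~\ref{main} gives a benchmark for any exact interval for $d$. Theorem~\ref{nested} identifies a feature that an interval must give up to come within $o(n)$ of it. The h-function modification preserves every inclusion between the intervals at two sample points, so it cannot remove this feature.

Our intervals are exact over the whole closed square, but their optimality is asymptotic. We give no rate for the remainder, and the construction is not meant to replace numerical optimization in small samples. We do not claim that the intervals are nested in $\alpha$ or monotone in $x_1$ and $x_2$.

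Two questions remain. For ratios very close to a simple fraction, such as $n_1=n_2+1$, we determine the minimum only up to $O(\sqrt{n_1})$. Also, Corollary~\ref{hcor} does not cover the refinements of the inductively ordered interval of Wang (2010).

\section*{Appendix}

{\bf Proof of Proposition~\ref{identity}.} We have $\psi=\psi m_x-(m_x-1)_++R_g(x,\tau)$. Integrate and sum over $x$, using $\sum_x\int\psi m_x=\int g\,(1-\alpha+\Ov)$ and $\sum_x\int m_x=\int g$. \done

This also shows that $R_g(x,\tau)$ is affine in $\psi$ and 1-Lipschitz in $m_x$.
\medskip

{\bf Proof of Proposition~\ref{round}.} On each block, let $\nu_x(j)$ be the probability vector proportional to the minima in (\ref{overlap}). Put $u_{0j}=0$. For $s\ge1$, choose independent centered $u_{sj}\in(-1,1)$ such that $u_{sj}+\sum_{x\in\mathcal X_1\cup\dots\cup\mathcal X_s}F_x(j)$ is an integer. For $x\in\mathcal X_s$, set
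\[
F^*_x(j)=F_x(j)+(u_{sj}-u_{s-1,j})\nu_x(j).
\]
By (\ref{overlap}), the change is at most $\frac12\min\{\pi_x(j),\pi_x(j+1)\}$. So $F_x^*$ is nondecreasing with values in $[0,1]$, and its block sums are integers.

In each block, the increments of $F^*$, including the first from 0 and the last to 1, form a nonnegative matrix with unit row sums and integer column sums. A transportation polytope with integer margins has integer vertices. The matrix is therefore the mean of a random 0--1 matrix with the same margins. Given the $u_{sj}$, draw these matrices independently for the blocks, and let $I_x(j)$ be their cumulative row sums. Then $EI_x(j)=F_x(j)$. In particular, $I_x(j)=F_x^*(j)=F_x(j)$ outside the sets $\mathcal Y_s$.

With $\bar f_s=\sum_{x\in\mathcal X_s}\nu_x(j)f(x)$, the sum to be bounded is
\[
\sum_{s<m}\sum_{x\in\mathcal Y_s}f(x)\{I_x(j)-F^*_x(j)\}+\sum_{s<m}u_{sj}(\bar f_s-\bar f_{s+1}).
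\]
In each of the two sums over $s$, the terms are independent and centered, conditionally on the $u_{sj}$ in the first. Since $I$ and $F^*$ have equal block sums, each term is at most $|\mathcal Y_s|\mathop{\rm osc}_{\mathcal Y_s\cup\mathcal Y_{s+1}}f$ in absolute value. By the inequality of Hoeffding (1963), each sum exceeds $y\Sigma$ in absolute value with probability at most $2e^{-y^2/2}$. \done

{\bf Preliminaries for Theorem~\ref{main}.} The ratio $n_1/n_2$ is fixed, except in Step 5 below, and $n$ is large. ``Locally'' means uniformly for $p$, or $\hat p$, in a compact subset of $(0,1)^2$. Constants in $O$, $\lesssim$ and $\asymp$ depend on $\alpha,a_1,a_2$, and in local statements on the compact set. A subscript shows dependence on $\eps$, and $o(\cdot)$ refers to $n\to\infty$ with $\eps$ fixed.

Let $w=w_1+w_2$ and $\eta=(w_1w_2)^{-1/2}$. Then $S\asymp\sqrt w$, $1/w\le\eta\lesssim1/S$ and $S\eta\asymp\omega$. For $\mathcal I_\eps=[\eps,1-\eps]^2$,
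\begin{equation}\label{edge}
\sum_{x:\,\hat p\notin\mathcal I_\eps}\hat\omega+n^2\int_{p\notin\mathcal I_\eps}\omega\,dp\lesssim\sqrt\eps\,n^{3/2}.
\end{equation}
In the interior, we use the uncorrelated standardized coordinates
\[
T=\frac{K-\tau}{\sqrt V},\qquad W=\sqrt{\frac N{v_1v_2v}}\,\{v_2(\hat p_1-p_1)+v_1(\hat p_2-p_2)\}.
\]
With $\kappa=\sqrt{v_1v_2}\,(v_1'+v_2')/(2v)$, Taylor's formula gives, locally,
\begin{equation}\label{rootV}
\sqrt{\hat V}=\sqrt V+\theta T+\kappa W+O\big(N^{-1/2}(T^2+W^2)\big).
\end{equation}
If $f$ is the density of $J_i$ or $J$, its Fourier transform has triple zeros at the nonzero integer frequencies. So Poisson summation gives
\begin{equation}\label{sf}
\sum_{k\in\mathbb Z}(y-k)^jf(y-k)=\int u^jf(u)\,du,\qquad j=0,1,2.
\end{equation}
The density of $J$ is bounded away from zero on $[-a_1-2,a_1+2]$.

Call a density $f_i$ \emph{regular of index} $w_i$ if, for an odd cubic $Q_i$ with bounded coefficients,
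\[
|f_i(u)-\varphi(u)\{1+w_i^{-1/2}Q_i(u)\}|\lesssim w_i^{-1}(1+|u|)^{-20}.
\]
We need two families, which are regular uniformly up to the boundary:

(a) $Z_i=n_i(\tilde p_i-\hat p_i)/\sqrt{\hat w_i}$, of index $\hat w_i$, for independent $\tilde p_i\sim Beta(x_i+1,n_i-x_i+1)$;

(b) $Z_i=(X_i+J_i-n_ip_i)/\sqrt{w_i}$, of index $w_i$.

\noindent For a bounded index, these densities are bounded and have exponential tails. For a large index, expand the logarithm of the beta density or binomial probability by the formulas of Stirling and Taylor when $|u|\le w_i^{1/10}$, and use log-concavity beyond. In (b), (\ref{sf}) shows that adding $J_i$ contributes only to the remainder.

In (b), we have
\begin{equation}\label{ratio}
\hat S/S=1+\vartheta\cdot Z+O\big((1+|Z|^2)/w\big),\qquad \vartheta_i=O(\sqrt{w_i}/w).
\end{equation}
This holds because $V$ is quadratic in $p$ and $|\sqrt{1+u}-1-u/2|\le\min(u^2,|u|)$ for $u\ge-1$. In (a), the same expansion holds for $\sqrt{V(\tilde p)}/\hat S$, with $\hat w_i$ in place of $w_i$.

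\begin{lem}\label{proj}
Let $Z_1,Z_2$ be independent and regular of indices $w_1,w_2$. Let $\rho$ be a unit vector with $|\rho_i|\asymp\sqrt{w_i/w}$, and let $f[k]$ be the density of $E\{k(Z);\rho\cdot Z\in dt\}$. Uniformly in $t$,
\[
f[1]=\varphi(t)\{1+Q_\rho(t)\}+O\Big(\frac\eta{1+t^2}\Big),\quad
f[Z_i]=\rho_it\varphi(t)+O(\omega),\quad f[1+|Z|^3]=O(1).
\]
Here $Q_\rho(t)=\sum_iw_i^{-1/2}\{b_i\rho_it+b_i'\rho_i^3(t^3-3t)\}$, where $Q_i(t)=b_it+b_i'(t^3-3t)$. So $Q_\rho$ is odd, with coefficients $O(w^{-1/2})$.
\end{lem}

{\bf Proof.} Say $w_1\ge w_2$, so that $|\rho_1|\asymp1$. Then $f[1](t)=|\rho_1|^{-1}\int f_1((t-\rho_2u)/\rho_1)f_2(u)\,du$. Replacing $f_1$ by its approximation $f_1^*$ costs $O(w_1^{-1}/(1+t^2))$. The remainder of $f_2$ has integral zero, and
\[
|f_1^*((t-\rho_2u)/\rho_1)-f_1^*(t/\rho_1)|\lesssim|\rho_2|(1+|u|)^3/(1+t^2).
\]
So replacing $f_2$ costs $O(|\rho_2|w_2^{-1}/(1+t^2))$, and $|\rho_2|/w_2\asymp\eta$. The product of the two cubic terms has a coefficient $O(\eta)$. The remaining Gaussian integrals give $Q_\rho$. The other two claims follow from the same integral with $k$ inserted, using $|f_i-\varphi|\lesssim\omega(1+|u|)^{-20}$. \done

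\begin{lem}\label{dual}
For the weight $g_0$, the following hold.

i) Uniformly in $x$ and $t$, $m_x(K+t\hat S)=\varphi(t)/\varphi(z)+O(1/\hat S)$. A randomized interval with limits $K\pm z\hat S+O(1)$ has $R_{g_0}(x)\lesssim1/\hat S$.

ii) Locally, for bounded $u$, $m_x(\lambda_\pm+u)=1\mp zu\hat V^{-1/2}+O(1/N)$.

iii) $D(g_0)=2z(n_1+1)(n_2+1)\int\sqrt V(1+r/N)\,dp+o(n^{3/2})$.
\end{lem}

{\bf Proof.} With $\tilde p$ as in (a), $\varphi(z)m_x$ is the density of $E\{\sqrt{V(\tilde p)};\tau(\tilde p)\in d\tau\}$. Put $s_x=E\sqrt{V(\tilde p)}$, and let $D_x$ be the summand in $D(g_0)$. Apply (\ref{ratio}) and Lemma~\ref{proj} with $\rho=(a_1\sqrt{\hat w_1},-a_2\sqrt{\hat w_2})/\hat S$. This gives $s_x=\hat S\{1+O(1/\hat w)\}$ and
\[
\varphi(z)m_x(K+t\hat S)=\varphi(t)\{1+Q(t)\}+O(\hat\eta),
\]
where $Q$ is an odd cubic with coefficients $O(1/\hat S)$. For large $\hat S$, the sets $\{m_x>1\}$ and $\{|t|<z\}$ thus differ only where $||t|-z|\lesssim1/\hat S$, and there $|m_x-1|\lesssim1/\hat S$. This proves i). Since $Q$ is odd, it also gives
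\[
\varphi(z)\int(m_x-1)_+\,d\tau=\hat S\{1-\alpha-2z\varphi(z)+O(\hat\eta)\},
\]
and hence
\begin{equation}\label{crude}
D_x=2zs_x+O(\hat\omega).
\end{equation}
For bounded $\hat S$, these conclusions follow from $\int m_x=O(1)$.

Now work locally, evaluating functions of $p$ at $\hat p$. To leading order, $\tilde p_i-\hat p_i$ has the first four cumulants
\[
v_i'/N,\qquad v_i/N,\qquad 2v_iv_i'/N^2,\qquad 6(v_iv_i'^2-a_iv_i^2)/N^3 .
\]
The exact relation $\mathrm{Var}\,\tilde p_i=E\{\tilde p_i(1-\tilde p_i)\}/(n_i+2)$ gives
\[
\mathrm{Var}\,\tau(\tilde p)=s_x^2+A/(4v)-2(a_1v_1+a_2v_2)+o(1).
\]
Normalized, $m_x$ is the density of $\tau(\tilde p)$ after tilting by $\sqrt v$. To the order needed, the tilt adds $\mathrm{Cov}(\tau,\log\sqrt v)=G/(2v)$ to the mean. It adds the joint cumulant of $(\tau,\tau,\log\sqrt v)$, namely $(A-B)/v-G^2/(2v^2)$, to the variance. It leaves the leading terms of the higher cumulants unchanged. By Laplace's method, the tilted density has an Edgeworth expansion with remainder $O(N^{-3/2})$ in standard units. Its mean is $K+v_1'-v_2'+\theta+O(1/N)$, and its variance, skewness and excess kurtosis are
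\[
\sigma^2=s_x^2+\frac{5A}{4v}-\frac Bv-\frac{G^2}{2v^2}-2(a_1v_1+a_2v_2)+o(1),
\]
\[
\gamma_1=\frac{2G}{\sqrt{Nv^3}}+O(N^{-3/2}),\qquad \gamma_2=\frac{6(A-B)}{Nv^2}+o(1/N).
\]
The Cornish--Fisher formula (Hall, 1992) gives the standardized quantile at level $\Phi(y)$ as
\[
y+\gamma_1(y^2-1)/6+\gamma_2(y^3-3y)/24-\gamma_1^2(2y^3-5y)/36+O(N^{-3/2}).
\]
Take $y=-\gamma_1/3\pm z(1+\gamma_1^2/18)+O(N^{-3/2})$, so that the interval $I$ between the two quantiles has tilted probability exactly $1-\alpha$. Its standardized limits are $\pm z+\gamma_1(z^2-3)/6+O(1/N)$. These correspond to $\lambda_\pm+O(N^{-1/2})$, and the standardized density there is $\varphi(z)+O(1/N)$. As $s_x/\sigma=1+O(1/N)$, ii) follows. Consequently,
\begin{align*}
D_x=|I|+O(N^{-3/2})
&=2z\sigma\Big\{1+\frac{\gamma_2(z^2-3)}{24}-\frac{\gamma_1^2(2z^2-3)}{36}\Big\}+O(1/N)\\
&=2zs_x(1+\hat r/N)+o(N^{-1/2}).
\end{align*}
Finally, $\sum_xs_x=(n_1+1)(n_2+1)\int\sqrt V\,dp$ exactly. Sum the last expansion over $\mathcal I_\eps$, use (\ref{crude}) and (\ref{edge}) elsewhere, and let $\eps\to0$. This proves iii). \done

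\begin{lem}\label{safe}
There are constants $c_0,c_1,w_0$ such that the following hold whenever $|t-\tau|\le1$.

i) The interval (\ref{coarse}) contains $t$ with probability $1-\alpha+O(\eta)$. If $w\ge w_0$, this probability is at least $1-\alpha+\eta$.

ii) Let $\mathcal B=\{x:|x_i-n_ip_i|\le c_1\sqrt{w_i},\ i=1,2\}$; on this set $\hat w_i\asymp w_i$. If $w\ge w_0$, adding $\Delta(x)\ge0$ to the half-width raises the probability by $\gtrsim\min\{1,\min_{\mathcal B}\Delta/S\}$.
\end{lem}

{\bf Proof.} We first prove ii) for any fixed $c_0\ge0$. Say $w_1\ge w_2$. Fix $x_2$ with $|x_2-n_2p_2|\le2\sqrt{w_2}$; such values have probability at least $3/4$. As $x_1$ runs through its range in $\mathcal B$, the quantity $K-t-z\hat S-c_0\hat\omega$ rises in steps $a_1+O(w^{-1/2})$. If $c_1$ and then $w_0$ are large, it passes from below 0 to above $S$, and each $x_1$ has probability $\gtrsim1/S$. After $J$ is added, it therefore has a subdensity $\gtrsim1/S$ on $[0,S]$, on the event $\mathcal B$. This gives ii).

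Next use (b) and $\rho=(a_1\sqrt{w_1},-a_2\sqrt{w_2})/S$. We may assume that $w$ is large. From $|\hat w_i-w_i|\le|x_i-n_ip_i|$ we get $\hat\omega\lesssim\omega(1+|Z|)$. By (\ref{ratio}), the event in i) is
\[
|\rho\cdot Z-(t-\tau)/S|\le z(1+\vartheta\cdot Z)+O\big(\eta(1+|Z|^2)\big).
\]
Lemma~\ref{proj} applies to both forms $(\rho\mp z\vartheta)\cdot Z$ after normalization. By its last bound, dropping the remainder on $\{2^j\le1+|Z|<2^{j+1}\}$ changes the probability by $O(\eta4^j2^{-3j})$. These errors sum to $O(\eta)$.

The two remaining linear inequalities both fail only if $\vartheta\cdot Z<-1$, which has probability $O(1/w)$. The vectors $\rho\mp z\vartheta$ have norms $1\mp z\rho\cdot\vartheta+O(1/w)$, and their cubics differ from $Q_\rho$ by $O(1/w)$. So the probability is
\[
\int_{-z+\gamma}^{z+\gamma}\varphi\,(1+Q_\rho)+O(\eta)=1-\alpha+O(\eta),\qquad
\gamma=\frac{t-\tau}S+z^2\rho\cdot\vartheta=O(w^{-1/2}).
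\]
To get the lower bound in i), apply this estimate and ii) with $c_0=0$, and take $\Delta$ to be a sufficiently large multiple of $\hat\omega$. \done

Below, $Z$ denotes a single standard normal variable.

\begin{lem}\label{band}
Let $H(p,t,\lambda)$ be bounded and $C^\infty$ on $(0,1)^2\times\mathbb R^2$, with $H(p,t+1,\lambda+1)=H(p,t,\lambda)$. Suppose $H=0$ for $t-\lambda\le-c$ and $H=h_0\in\{0,1\}$ for $t-\lambda\ge c$. Put
\[
e_H(p,t,y)=\sum_{k\in\mathbb Z}\{H(p,t,k+y-\beta)-h_0F(t+\beta-k-y)\}.
\]
Locally, and uniformly in $\delta=t-\tau\in[-1,1]$,
\begin{align*}
E_pH(\hat p,t,\lambda_\pm)={}&h_0\Big\{\Phi(\mp z)+\frac{\gamma(p,\delta)}{\sqrt N}\Big\}
+\frac{\varphi(z)}{\sqrt V}\,E\,e_H\big(p,t,\pm z(\sqrt V+\kappa Z)\big)\\
&+N^{-1}\Gamma_\pm(p,\delta,t,z\sqrt V)+o(1/N).
\end{align*}
Here $\gamma$ is the same for both signs, and $\Gamma_\pm$ is continuous with period one in each of its last two arguments. Boundary values of $\hat p$, which have exponentially small probability, are omitted.
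\end{lem}

{\bf Proof.} By Stirling's formula, $P_p(x)$ is the area of a lattice cell in the $(T,W)$ plane times
\[
f=\varphi(T)\varphi(W)\{1+N^{-1/2}Q_1(T,W)+N^{-1}Q_2(T,W)\},
\]
up to errors of total size $O(N^{-3/2})$. The polynomials $Q_1,Q_2$ have coefficients smooth in $p$, and $Q_1$ is odd. The region $\max(|T|,|W|)>\log n$ is negligible and may be cut off smoothly.

On a line $K=k$, lattice points are $\asymp N^{-1/2}$ apart in $W$, and all $W$-derivatives of $H(\hat p,t,\lambda_\pm)$ are bounded. Poisson summation therefore replaces the sum along the line by an integral, with an error smaller than any power of $1/N$. The expectation becomes $\int\sum_kV^{-1/2}fH\,dW$.

Put $k_0=t+\beta\mp z(\sqrt V+\kappa W)$ and split $H$ into $h_0F(k_0-k)$ and the rest. By (\ref{sf}) and Taylor's formula, the first part contributes, up to $O(N^{-3/2})$, $h_0$ times the integral of $f+(EJ^2)\partial_T^2f/(2V)$ over
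\[
T\le\mp z+(\delta+\beta\mp z\kappa W)/\sqrt V.
\]
This has an expansion in powers of $N^{-1/2}$ with smooth coefficients. The first correction does not depend on the sign, because $\int Q_1(T,W)\varphi(W)\,dW$ is odd in $T$.

The rest vanishes unless $k-k_0=O(1)$. There $T=\mp z+(k-k_0+\delta+\beta\mp z\kappa W)/\sqrt V$. By (\ref{rootV}), carried one term further, and $\beta=z^2\theta-\mu$,
\[
\lambda_\pm=t+(k-k_0)+N^{-1/2}Q_3(W,k-k_0,\delta)+O\big(N^{-1}(1+|W|)^3\big)
\]
for a polynomial $Q_3$. Expand $f$ and $H$ to first order. The leading term is the stated one. The next is $N^{-1}$ times a function of $(p,\delta,W,t,k-k_0)$ that is periodic in $t$, has compact support in $k-k_0$, and decays rapidly in $W$. Summing over $k$ makes it periodic in $k_0$, and hence in $t$ and $z\sqrt V$. \done

{\bf Proof of Theorem~\ref{main}.} We use two elementary facts.

First, let $q(p,t,y)$ be a real trigonometric polynomial of period one in $t$ and $y$, with coefficients that are smooth and compactly supported in $(0,1)^2$. Multiply the coefficient of $e^{2\pi ily}$ by $\exp(2\pi^2l^2z^2\kappa^2)$. This gives a function $q^\sharp$ of the same kind with
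\begin{equation}\label{deconv}
Eq^\sharp(p,t,y+z\kappa Z)=q(p,t,y).
\end{equation}

Second, let $y_\pm=\lambda_\pm+\hat\beta=K+z^2\hat\theta\pm z\sqrt{\hat V}$. If $\chi$ is smooth with compact support in $(0,1)^2$ and $k$ is Riemann integrable with period one, then
\begin{equation}\label{equi}
\sum_x\frac{\hat\chi\,k(y_\pm)}{\sqrt{\hat V}}=\frac{n_1n_2}{\sqrt N}\Big\{\int\frac\chi{\sqrt v}\,dp\int_0^1k(y)\,dy+o(1)\Big\}.
\end{equation}
By Weyl's criterion it suffices to take $k(y)=e^{2\pi ily}$ with $l\ne0$. Since $y_\pm-K$ changes by $O(N^{-1/2})$ over a lattice cell, the normalized sum can be replaced by an integral over $p$. That integral tends to zero by the Riemann--Lebesgue lemma, because $\sqrt v$ maps Lebesgue measure to an absolutely continuous measure.
\medskip

\emph{Step 1: a randomized interval with nearly constant coverage.} Fix $0<\eps<1/10$. Take smooth $\chi,\chi_1$ with values in $[0,1]$ and compact support in $(0,1)^2$, such that $\chi=1$ on $\mathcal I_\eps$ and $\chi_1=1$ on a neighborhood of the support of $\chi$. Use (\ref{fine}) with probability $(1-\eps)\hat\chi$, and (\ref{coarse}) otherwise. Let $F_x^\pm$ be the CDFs of the two limits, and let $U(p,t)=E_p\{F_X^-(t)-F_X^+(t)\}-(1-\alpha)$.

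Let $F_\eps$ be the CDF of $\eps J_2$, and let $\Lambda(u)=E(1-2|u+\eps J_1|)_+$. A fine limit has CDF $H_f(\hat p,t,\lambda_\pm)$, where
\[
H_f(p,t,\lambda)=\sum_{j\in\frac12\mathbb Z}\Lambda(\lambda+\beta-j)F_\eps(t+\beta-j).
\]
Locally, a coarse limit has CDF $H_c\mp N^{-1/2}s(p)\partial_tH_c$ at $(\hat p,t,\lambda_\pm)$, where $H_c=F(t-\lambda+\mu)$ and $s$ is smooth. The error here is $O(1/N)$ on an event of probability $O(N^{-1/2})$.

By (\ref{sf}), $e_{H_c}=\mu$. We also have $\sum_j\Lambda(y-j)=1$ and $\sum_j(y-j)\Lambda(y-j)=0$. So (\ref{sf}) gives
\[
e_{H_f}(p,t,y)=\sum_{j\in\frac12\mathbb Z}\Lambda(y-j)\,e_0(t+\beta-j),\qquad
e_0(u)=\sum_{k\in\mathbb Z}\{F_\eps(u-k)-F(u-k)\}.
\]
This is even in $y$, because $\Lambda$ is even, $e_0$ has period one and $2j$ is an integer. Apply Lemma~\ref{band} to the mixture of $H_f$ and $H_c$, and separately to the term in $N^{-1/2}$. The terms of order $N^{-1/2}$ cancel between the two limits. Hence, locally,
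\[
U(p,t)=N^{-1}\Gamma(p,t-\tau,t,z\sqrt V)+o(1/N),
\]
with $\Gamma$ continuous and periodic as in the lemma.

Choose an integer $\ell\ge1/\eps$ and a trigonometric polynomial $\Gamma^*(p,t,y)$, with smooth coefficients, such that $|\Gamma(p,\delta,t,y)-\Gamma^*(p,t,y)|\le\eps/2$ for $|\delta|\le1/\ell$ on the support of $\chi_1$. Let $\xi=\{\chi_1\sqrt v(\eps-\Gamma^*)/\varphi(z)\}^\sharp$. Let $b$ be smooth and supported in $[-1,1]$, with $\sum_kb(u-k)=1$. Add to $F_x^-(t)$ the correction
\[
N^{-1/2}\,b(t-\lambda_-+\hat\mu)\,\xi(\hat p,t,-y_-).
\]
On its support the coarse component contributes a density $\gtrsim\eps$, so $F_x^-$ remains a CDF for large $n$. By Lemma~\ref{band} and (\ref{deconv}), the correction adds $N^{-1}\chi_1(\eps-\Gamma^*)+o(1/N)$ to the coverage.

Now let $\psi(x,\tau)=F_x^-(t)-F_x^+(t)$ with $t=\lfloor\ell\tau\rfloor/\ell$. This rounds both limits up to the grid $\mathbb Z/\ell$. Uniformly on $[0,1]^2$,
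\[
\Ov=(1-\chi_1)U+\chi_1N^{-1}(\eps+\Gamma-\Gamma^*)+o(1/N).
\]
Where $\chi_1<1$, the fine interval is used with exponentially small probability, so Lemma~\ref{safe} controls $U$. Since $\eta\gtrsim1/N$, we obtain
\begin{equation}\label{ov}
|\Ov|\lesssim\eta\mbox{ everywhere},\qquad \Ov\ge0\mbox{ if }w\ge w_0,\qquad \Ov\le2\eps/N\mbox{ on }\mathcal I_\eps .
\end{equation}

\emph{Step 2: its length.} By (\ref{ov}) and (\ref{edge}),
\begin{equation}\label{ovint}
\int g_0|\Ov|\,dp\lesssim\sqrt\eps\,n^{3/2}.
\end{equation}
As $R_{g_0}$ is affine in $\psi$, we treat the components separately. The coarse component has weight $\eps$ on $\mathcal I_\eps$. By Lemma~\ref{dual} i) and (\ref{edge}), it contributes $O(\sqrt\eps\,n^{3/2})$ to $\sum_xR_{g_0}(x)$. The correction contributes $O_\eps(1/N)$ for each $x$.

The mean squared distance of a fine limit from $\lambda_\pm$ is $k(y_\pm)+O(\eps)$, where $k$ has period $\frac12$ and $k(y)=y(\frac12-y)$ on $[0,\frac12]$. By Lemma~\ref{dual} ii), the fine interval has
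\[
R_{g_0}(x)=\frac z{2\sqrt{\hat V}}\{k(y_-)+k(y_+)+O(\eps)+o(1)\}.
\]
Since $\int_0^1k=1/24$, (\ref{id}), (\ref{equi}) and Lemma~\ref{dual} iii) give
\begin{equation}\label{length}
N\,\TIL(\psi)=D(g_0)+\frac{zn_1n_2}{24\sqrt N}\int\frac{dp}{\sqrt v}+O(\sqrt\eps\,n^{3/2})
=N\mathcal L+O(\sqrt\eps\,n^{3/2}).
\end{equation}

\emph{Step 3: the lower bound.} We perturb the weight so that the fine rounding has almost no cost. Let
\[
q_0(t,y)=\mathrm{sgn}(\sin2\pi y)\,(\|t\|-\|y\|).
\]
For $y\notin\frac12\mathbb Z$, the function $t\mapsto t-y-q_0(t,y)$ is continuous with slopes 0 and 2. It vanishes on the whole cell of $\frac12\mathbb Z$ that contains $y$. Let $q$ be a Fej\'er mean of $q_0$ with $\int_0^1\!\int_0^1|q-q_0|\le\eps$. Like $q_0$, it is odd in $y$ and bounded by $\frac12$. Put
\[
\zeta=\{zv^{-1/2}\chi\,q(t+\beta,y)\}^\sharp,\qquad g_1=g_0\{1+N^{-1/2}\zeta(p,\tau,z\sqrt V)\}.
\]
For large $n$, $0\le g_1\le2g_0$. Let $m_x^1$ be the density belonging to $g_1$.

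The ratio $m_x^1(\tau)/m_x(\tau)$ is the conditional mean of $1+N^{-1/2}\zeta$, given $\tau(\tilde p)=\tau$, under the tilted law in Lemma~\ref{dual}. Work locally, with $\tau-\lambda_\pm$ bounded. Apply (\ref{rootV}) with $(\hat p,\tilde p)$ in place of $(p,\hat p)$. The coordinate $T$ tends to $\pm z$, and $W$ is conditionally asymptotically standard normal by Laplace's method. Thus
\[
z\sqrt{V(\tilde p)}=\pm(y_\pm-K)+z\hat\kappa W+o_P(1).
\]
By (\ref{deconv}), Lemma~\ref{dual} ii) and the oddness of $q$,
\begin{equation}\label{m1}
m_x^1(\tau)-1=\mp\frac z{\sqrt{\hat V}}\{t-y_\pm-\hat\chi\,q(t,y_\pm)+o(1)\},\qquad t=\tau+\hat\beta .
\end{equation}
Also $m_x^1=m_x\{1+O_\eps(N^{-1/2})\}$. So $R_{g_1}(x,\tau)=0$ unless $\tau$ is within $O_\eps(1)$ of $\lambda_\pm$. By (\ref{m1}) and $|q|\le\frac12$, this distance is in fact $O(1)$, and $R_{g_1}(x)\lesssim1/\hat S$. The last bound also holds for $\hat p$ away from the support of $\chi$, where $\int|m_x^1-m_x|$ is exponentially small. Hence the points outside $\mathcal I_\eps$, the coarse component and the correction again contribute $O(\sqrt\eps\,n^{3/2})$.

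Consider the fine interval for $\hat p\in\mathcal I_\eps$. On the scale $t$, its limits lie within $O(\eps)$ of the cells containing $y_\pm$, except with probability $O(\eps)$. If $q$ were $q_0$, the braces in (\ref{m1}) would, up to $o(1)$, vanish on these cells, be nonpositive to their left and be nonnegative to their right. Since $R$ is Lipschitz in the density, the fine interval has
\[
R_{g_1}(x)\lesssim\hat V^{-1/2}\Big\{\eps+\sum_\pm\int_0^1|q-q_0|(t,y_\pm)\,dt+o(1)\Big\}.
\]
By (\ref{equi}), these sum to $O(\eps n^{3/2})$. Apply Proposition~\ref{identity} with $g_1$, first to an arbitrary exact set and then to $\psi$. With (\ref{ovint}) and (\ref{length}), this yields
\begin{equation}\label{lower}
N\,\TIL^R\ge D(g_1)=N\,\TIL(\psi)+O(\sqrt\eps\,n^{3/2})=N\mathcal L+O(\sqrt\eps\,n^{3/2}).
\end{equation}

\emph{Step 4: removing the randomization.} Add
\[
\Delta(x)=n^{1/10}\sum_i(\hat w_i+n^{1/10})^{-3/4}
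\]
to the half-width of the coarse component, and keep the notation $F_x^\pm$. These are still CDFs, as $\Delta=o(1)$ locally. Because $\ell J$ is uniform modulo one, $N\,\TIL$ rises by at most $2\sum_x\Delta(x)=O(n^{27/20})=o(n^{3/2})$. Put $w_*=\min(w_1,w_2)$. By (\ref{ov}) and Lemma~\ref{safe} ii), we now have
\begin{equation}\label{slack}
\Ov\gtrsim\eps\,n^{1/80}S^{-1}w_*^{-3/4}\qquad\mbox{if }w>n^{1/40}.
\end{equation}

Extend the rule to $x\in\mathbb Z^2$, keeping $K$ linear and replacing $\hat p$ by the nearest point of $[0,1]^2$. All limits lie within $O(1)$ of $K\pm\Omega$, where $\Omega=z\max(\hat S,c_2)+\Delta\gtrsim n^{1/40}$. For a large constant $c_2$, $\Omega$ changes by at most $\frac12$ between neighboring points. For either sign and any $j$, the points with $0<F_x^\pm(j/\ell)<1$ lie in a band
\[
|K\pm\Omega-j/\ell|=O(1).
\]
Any such band meets each horizontal or vertical line in $O(1)$ points. Two of its points in rows at a bounded distance are themselves at a bounded distance.

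Apply Proposition~\ref{round} separately to the two limits, with $\mathcal J=\{|j|\le\ell N\}$. The blocks are strips of $s_0$ consecutive rows, starting at $x_2=0$ and ending with one strip beyond $x_2=n_2$. Restrict $|x_1|$ to a multiple of $n$ large enough to include all the bands. To check (\ref{overlap}), fix $j$ and discard the $O(1)$ rows in which the band comes within a large constant of $x_1=0$ or $x_1=n_1$. In every other row, the mean of the coarse limit crosses $j/\ell$ in steps of at most $a_1+\frac12$. So some point of the row has both masses in (\ref{overlap}) $\gtrsim\eps/\ell$. Thus (\ref{overlap}) holds with $s_0=O_\eps(1)$.

Take $f(x)=P_p(x)=f_1(x_1)f_2(x_2)$, extended by zero. The characteristic function of $f_i$ is at most $\exp\{-2n_ip_iq_i\sin^2(u/2)\}$ in modulus. Fourier inversion and Parseval's identity give
\[
\max f_i\lesssim w_i^{-1/2},\qquad \sum_k\{f_i(k+1)-f_i(k)\}^2\lesssim w_i^{-3/2}.
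\]
Each oscillation in $\Sigma$ is bounded by a sum of $O_\eps(1)$ differences of $f$ at neighboring points of a band of width $O_\eps(1)$. Each difference is used $O_\eps(1)$ times. As this band meets each row and column in $O_\eps(1)$ points,
\[
\Sigma\lesssim_\eps w_1^{-3/4}w_2^{-1/2}+w_1^{-1/2}w_2^{-3/4}\lesssim S^{-1}w_*^{-3/4}.
\]
Take $y=10\sqrt{\log n}$ and a union bound over $j$ and a grid of $p$ with mesh $n^{-4}$. Extend to all $p$ using $\sum_x|\nabla_pP_p(x)|\lesssim n$. With probability at least $1-n^{-2}$,
\begin{equation}\label{err}
\big|E_p\{I^\pm_X(j)-F_X^\pm(j/\ell)\}\big|\lesssim_\eps\sqrt{\log n}\;S^{-1}w_*^{-3/4}\quad\mbox{for all }p\mbox{ and }j\in\mathcal J .
\end{equation}

The two limits have separated supports, so $I_x^+\le I_x^-$. Hence $(I_x^--I_x^+)(\lfloor\ell\tau\rfloor)$ is the indicator of an interval in $[-N,N]$. Its expected TIL is at most that of the widened randomized interval. Fix an outcome satisfying (\ref{err}) whose TIL is at most $(1-n^{-2})^{-1}$ times this expectation, and close the intervals. The result is a nonrandomized interval.

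If $w>n^{1/40}$, its coverage is at least $1-\alpha$ by (\ref{slack}) and (\ref{err}). If $w\le n^{1/40}$, it can miss $\tau$ only when $|K-\tau|\gtrsim n^{1/40}$, which has probability $O(n^{-1/40})$ by Chebyshev's inequality. So it is exact, and $\TIL^*\le\mathcal L+O(\sqrt{\eps n})$ by (\ref{length}). Together with (\ref{lower}), and since $\eps$ is arbitrary, this proves case i).
\medskip

\emph{Step 5: varying ratios.} Redefine $N=n=n_1$, $a_1=1$ and $a_2=n_1/n_2$. This leaves $v/N$ and $r/N$ unchanged. Lemmas~\ref{proj}--\ref{safe} and Step 4 do not use that $a_2$ is an integer, and they hold uniformly for bounded $a_2\ge1$. So, up to $o(\sqrt n)$, $D(g_0)/N$ is $\mathcal L$ without its lattice term. That term is $O(\sqrt n/l^2)$, where $l=\mathrm{lcm}(n_1,n_2)/n_1$. In case ii), $l>n^{1/6}$ and the term is $o(\sqrt n)$. Proposition~\ref{identity} now gives both lower bounds.

The coarse interval alone, with $\ell=1$, has $N\,\TIL=D(g_0)+O(n^{3/2})$ by (\ref{id}) and Lemmas~\ref{dual} and \ref{safe}. Applying Step 4 to it proves the first assertion of the theorem.

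In case ii), pass to a subsequence on which $a_2$ converges. In the proof of Lemma~\ref{band}, regard the smooth summand as a function of $x\in\mathbb R^2$. Its $j$th derivative in $x_1$ has $L^1$ norm $O(1)$. Its $j$th derivative in the direction $(a_2,1)$, along which $K$ is constant, has $L^1$ norm $O(n^{-j/2})$. So, for every $j$, its Fourier transform at $(l_1,l_2)\in\mathbb Z^2$ is
\[
O\big((1+|l_1|+\sqrt n\,|a_2l_1+l_2|)^{-j}\big).
\]
The base exceeds $n^{1/6}$ at every nonzero frequency. Poisson summation thus replaces the whole lattice sum by an integral, and Lemma~\ref{band} holds with $\int dk$ in place of $\sum_k$.

Use $\lambda_\pm+\eps J_1$ as the fine limits. Every $H$ in Step 1 then depends only on $p$ and $t-\lambda$. So $e_H$ depends only on $p$, the terms of order $N^{-1/2}$ again cancel, and $\Gamma$ has no periodic arguments. As $\Gamma$ is continuous in $a_2$, we choose $\ell$ and $\Gamma^*(p)$ for the limiting ratio. In Step 2, the mean squared distances are now $O(\eps)$, so $N\,\TIL(\psi)=D(g_0)+O(\sqrt\eps\,n^{3/2})$. Step 4 completes the proof. \done

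{\bf Proof of Theorem~\ref{nested}.} Otherwise, along a subsequence, there are exact intervals satisfying (\ref{nest}) with $\TIL=\TIL^*+o(n)$. By Theorem~\ref{main} and Lemma~\ref{dual}, $N\,\TIL-D(g_0)=o(n^2)$. The last two terms of (\ref{id}) are nonnegative, so each is $o(n^2)$.

Take a closed disc in $\mathcal O$ on which $\kappa\ne0$. For $p$ in it, put $\varsigma=\sqrt{v_1v_2/V}$ and $p^u=p+u\varsigma(1,1)$. Then $d(p^u)=d(p)$, and $(T,W)$ has mean $(0,u)$ under $p^u$. Let $L=\log n$ and $\mathcal W=\{x:|T|,|W|\le2L\}$. We can choose $p$, depending on $n$, so that
\begin{equation}\label{choice}
\int_{-L}^L\frac{\Ov(p^u)}{1+u^2}\,du=o(n^{-1/2}),\qquad
\sum_{x\in\mathcal W}\frac{R_{g_0}(x,\tau(p))}{1+W^2}=o(n^{1/2}).
\end{equation}
Indeed, the averages of the two left sides over the disc are $\lesssim n^{-5/2}\int g_0\Ov$ and $\lesssim n^{-3/2}\sum_xR_{g_0}(x)$. For the second, use $dp=d\tau\,dp_2/N$ and the fact that $W$ changes at a rate $\asymp\sqrt n$ along a line of constant $\tau$. Pass to a subsequence on which $p$ converges.

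Let $\mathcal A=\{x:d(p)\in C(x)\}$. We claim that, for any $\gamma>0$ and large $n$,
\begin{equation}\label{slab}
1_{\mathcal A}(x)=1_{\{|T|<z\}}\quad\mbox{if }x\in\mathcal W,\ |W|\le1/\gamma,\ ||T|-z|\ge\gamma .
\end{equation}
On $\mathcal W$, $m_x(\tau)=\varphi(T)/\varphi(z)+o(1)$, so a point violating the equality has $R_{g_0}(x,\tau)$ bounded away from zero. A step $e$ leaves $T$ fixed and changes $W$ by $\asymp n^{-1/2}$. By (\ref{nest}), one violation therefore forces $\gtrsim\sqrt n$ violations with $|W|\le1/\gamma+1$. They lie in the direction $e$ if $x\in\mathcal A$, and in the direction $-e$ otherwise. This contradicts (\ref{choice}).

Let $\partial=\partial_{p_1}+\partial_{p_2}$. Expanding the ratio $P_p(x+e)/P_p(x)$ gives, locally,
\begin{equation}\label{deriv}
\partial P_p(x)=n\{P_p(x)-P_p(x+e)\}+P_p(x)Q(T,W)+\mathrm{rem}(x),\qquad x\in\mathbb Z^2,
\end{equation}
where $Q$ is a quadratic polynomial with coefficients smooth in $p$, and $\sum_x(1+T^2)|\mathrm{rem}(x)|=o(1)$. Multiply by $1$, $T$ and $T^2$ and sum over $x$. The braces contribute zero, and the left sides are $0$, $0$ and $\partial v/v$. So, for independent standard normal $T$ and $W$,
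\[
E(Q\mid T)=(T^2-1)\frac{\partial v}{2v},\qquad E(Q;|T|<z)=-z\varphi(z)\frac{\partial v}v .
\]

Let $\mathcal E=\{x\in\mathcal A\cap\mathcal W:x-e\notin\mathcal A\}$ and $\nu_n=\sum_{x\in\mathcal E}\varphi(T)\delta_W$. Sum (\ref{deriv}) at $p^u$ over $\mathcal A$. By (\ref{nest}), the braces sum to $P_{p^u}(\mathcal E)+o(1/n)$. For $x\in\mathcal W$ and $|u|\le L$, Stirling's formula gives $nP_{p^u}(x)=\{1+o(1)\}\varphi(T)\varphi(W-u)/\sqrt{v_1v_2}$. Thus
\begin{equation}\label{ode}
\frac1\varsigma\,\frac{d}{du}\Ov(p^u)=\frac{1+o(1)}{\sqrt{v_1v_2}}\,(\varphi*\nu_n)(u)+b_n(u),\qquad|u|\le L .
\end{equation}
Here $b_n$ is uniformly bounded, and (\ref{slab}) shows that $b_n(u)\to-z\varphi(z)\partial v/v$ for each $u$.

Integrate (\ref{ode}) against translates of a smooth nonnegative bump, integrating the left side by parts. By (\ref{choice}), $\nu_n([u,u+1])\lesssim1+u^2$ for $|u|\le L-2$. The remaining mass is $O(n^2)$ and lies in $|W|\ge L-2$, so it does not affect $\varphi*\nu_n$ on bounded sets in the limit. A subsequence of $\nu_n$ therefore converges vaguely to a measure $\nu$ of polynomial growth. By (\ref{choice}), the left side of (\ref{ode}) tends to zero as a distribution. Hence
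\[
\varphi*\nu\equiv2z\kappa\varphi(z)\ne0 .
\]
The Fourier transform of $\varphi$ has no zeros, so $\nu$ is a nonzero multiple of Lebesgue measure. But by (\ref{slab}), the weights $\varphi(T)$ tend to $\varphi(z)$ uniformly for bounded $W$. So $\nu/\varphi(z)$ is integer valued, a contradiction. \done

{\bf Proof of Corollary~\ref{hcor}.} If $C(x)\subseteq C(x')$, the statistic defining $C^M$ satisfies $\mathcal T(x',\cdot)\le\mathcal T(x,\cdot)$. Then $h(x',\cdot)\ge h(x,\cdot)$ and $C^M(x)\subseteq C^M(x')$. So (\ref{nest}) passes to all iterates and to their intersection. By Theorem~\ref{nested}, it suffices to verify (\ref{nest}) for the four starting intervals on a small neighborhood $\mathcal O$ of $p^0=(\frac14,\frac14)$. For $C_{d4}$ this is trivial. For $C_{d3}$ it holds because $v$ increases in the direction $(1,1)$ near $p^0$.

For $C_{d1}$ and $C_{d2}$, write $\hat d=\hat p_1-\hat p_2$. Near $(\hat p,d_0)=(p^0,0)$, the estimator $\check p$ is smooth by the implicit function theorem. Both statistics then have the form $N(\hat d-d_0)^2\varrho(\hat p,d_0)$, with $\varrho$ smooth and $\varrho(\hat p,\hat d)=1/\hat v$. The derivative of $\varrho$ in the direction $(1,1)$ is negative at $(p^0,0)$. So $\mathcal T(x+e,d_0)\le\mathcal T(x,d_0)$ for $\hat p\in\mathcal O$ and $|d_0|\le\gamma$, if $\mathcal O$ and $\gamma$ are small.

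Shrink $\mathcal O$ so that $|\hat d|<\gamma/2$ on it. It remains to show that all $|d_0|>\gamma$ are rejected there. For such $d_0$, $\mathcal T(x,d_0)\gtrsim N$, by Pinsker's inequality in the likelihood ratio case. Under $d=d_0$, the mean of $\mathcal T$ is bounded. For the likelihood ratio, this follows from $\mathcal T\le2\sum_in_i(\hat p_i-p_i)^2/(p_iq_i)$, with degenerate terms omitted. For the score, it follows from
\[
|d_0|(1-|d_0|)\le v\le(a_1+a_2)(1-|d_0|)\quad\mbox{on }\{p_1-p_2=d_0\};
\]
the degenerate values $d_0=\pm1$ are clearly rejected. By Markov's inequality, $h(x,d_0)\le\alpha$ for all $|d_0|>\gamma$ when $n$ is large. This proves (\ref{nest}). \done

\section*{References}
\begingroup\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Agresti, A. and Min, Y. (2001). ``On Small-sample Confidence Intervals for Parameters in Discrete Distributions,'' {\it Biometrics}, 57, 963--971.

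Blyth, C. R. and Still, H. A. (1983). ``Binomial Confidence Intervals,'' {\it Journal of the American Statistical Association}, 78, 108--116.

Brown, L. D., Cai, T. T. and DasGupta, A. (2002). ``Confidence Intervals for a Binomial Proportion and Asymptotic Expansions,'' {\it The Annals of Statistics}, 30, 160--201.

Casella, G. (1986). ``Refining Binomial Confidence Intervals,'' {\it Canadian Journal of Statistics}, 14, 113--129.

Chan, I. S. F. and Zhang, Z. (1999). ``Test-based Exact Confidence Intervals for the Difference of Two Binomial Proportions,'' {\it Biometrics}, 55, 1202--1209.

Cox, L. H. (1987). ``A Constructive Procedure for Unbiased Controlled Rounding,'' {\it Journal of the American Statistical Association}, 82, 520--524.

Crow, E. L. (1956). ``Confidence Intervals for a Proportion,'' {\it Biometrika}, 43, 423--435.

Decrouez, G. and Hall, P. (2013). ``Normal Approximation and Smoothness for Sums of Means of Lattice-valued Random Variables,'' {\it Bernoulli}, 19, 1268--1293.

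Fagerland, M. W., Lydersen, S. and Laake, P. (2015). ``Recommended Confidence Intervals for Two Independent Binomial Proportions,'' {\it Statistical Methods in Medical Research}, 24, 224--254.

Fay, M. P. and Hunsberger, S. A. (2021). ``Practical Valid Inferences for the Two-sample Binomial Problem,'' {\it Statistics Surveys}, 15, 72--110.

G\"unt\"urk, C. S. and Li, W. (2022). ``Approximation with One-bit Polynomials in Bernstein Form,'' arXiv:2112.09183.

Hall, P. (1992). {\it The Bootstrap and Edgeworth Expansion}. Springer, New York.

Hoeffding, W. (1963). ``Probability Inequalities for Sums of Bounded Random Variables,'' {\it Journal of the American Statistical Association}, 58, 13--30.

M\"uller, U. K. and Norets, A. (2016). ``Coverage Inducing Priors in Nonstandard Inference Problems,'' {\it Journal of the American Statistical Association}, 111, 1233--1241.

Peer, A. and Azriel, D. (2023). ``Optimal Confidence Interval for the Difference of Proportions,'' arXiv:2308.16650.

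Pratt, J. W. (1961). ``Length of Confidence Intervals,'' {\it Journal of the American Statistical Association}, 56, 549--567.

Santner, T. J. and Snell, M. K. (1980). ``Small-sample Confidence Intervals for $p_1-p_2$ and $p_1/p_2$ in $2\times2$ Contingency Tables,'' {\it Journal of the American Statistical Association}, 75, 386--394.

Sterne, T. E. (1954). ``Some Remarks on Confidence or Fiducial Limits,'' {\it Biometrika}, 41, 275--278.

Stevens, W. L. (1950). ``Fiducial Limits of the Parameter of a Discontinuous Distribution,'' {\it Biometrika}, 37, 117--129.

Thulin, M. (2014). ``The Cost of Using Exact Confidence Intervals for a Binomial Proportion,'' {\it Electronic Journal of Statistics}, 8, 817--840.

Wang, W. (2010). ``On Construction of the Smallest One-sided Confidence Interval for the Difference of Two Proportions,'' {\it The Annals of Statistics}, 38, 1227--1243.

Wang, W. (2021). ``A Unified Approach for Constructing Confidence Intervals and Hypothesis Tests Using h-function,'' arXiv:2108.11578.

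Wang, W. (2023). ``On Construction of Optimal Exact Confidence Intervals,'' {\it Statistica Sinica}, 33, 2739--2762.

\endgroup
\end{document}
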